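# Intermediate growth of butterfly matrices using GEPP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian elimination with partial pivoting (GEPP) reaches the factorization $PA=LU$ through a sequence of intermediate matrices, and the growth factor records the largest entry among them. Gunawan, Peca-Medlin and Zhong conjectured that, for a scalar butterfly matrix of order $N=2^n$ with independent uniform angles, this entry almost surely appears in $U$. We show that the conjecture is true for $N\le64$ and false for every $N\ge128$. Let $\gamma$ be the ratio of the largest intermediate entry to the largest entry of $U$. In the random model $\gamma$ is tight, but it exceeds any fixed constant with probability bounded away from zero as $N\to\infty$. Among matrices with no pivot ties, the supremum of $\gamma$ lies between $cN^{1/9}$ and $10N^{1/6}$ for scalar butterfly matrices, and equals $N^{1/4+o(1)}$ for diagonal butterfly matrices. All results are for real matrices in exact arithmetic.

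## 1. Introduction

Gaussian elimination with partial pivoting (GEPP) factors a nonsingular matrix $A$ of order $N$ as $PA=LU$, passing through one intermediate matrix $A^{(k)}$ at each step. Throughout, $\|\cdot\|$ denotes the largest absolute value of an entry. Wilkinson's error analysis [9] is governed by the growth factor $\max_k\|A^{(k)}\|/\|A\|$. A second common definition uses only the output, namely $\|U\|/\|A\|$ [7, Lecture 22]. The two differ by the factor
$$
\gamma(A)=\frac{\max_k\|A^{(k)}\|}{\|U\|}\in[1,N]. \tag{1}
$$
We call $A$ *tie-free* if every pivot search has a unique maximizer.

Butterfly matrices are recursively defined orthogonal matrices, introduced by Parker [5] as random preconditioners. Peca-Medlin and Trogdon [6] found the exact law of the growth factor for *simple* scalar butterfly matrices, which are Kronecker products of rotations. The main step of their proof is that $\gamma=1$ in this class. For comparison, recent work on Gaussian matrices [3, 8] gives probabilistic bounds on the growth factor.

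Gunawan, Peca-Medlin and Zhong [2] obtained the final factors $P,L,U$ for general scalar butterfly matrices. They conjectured that $\gamma=1$ almost surely when the angles are independent and uniform [2, Conjecture 2], and found no exception in $10^3$ trials of order $512$. They identified the lack of a closed form for the intermediate matrices as the obstacle to a proof. Here we give such a form and use it to determine how far the identity $\gamma=1$ extends.

### 1.1. Main results.

- *The exact range of the conjecture.* Every tie-free scalar butterfly matrix of order at most $64$ has $\gamma=1$. For each $N=2^n\ge128$, a nonempty open set of angles has $\gamma>1$ (Theorem 1).

- *Polynomial gaps.* Over tie-free scalar butterfly matrices, $cN^{1/9}\le\sup\gamma\le10N^{1/6}$ for an absolute constant $c>0$. Over tie-free diagonal butterfly matrices we find the sharp exponent, $\sup\gamma=N^{1/4+o(1)}$ (Theorem 2).

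- *Persistence in the random model.* For scalar butterfly matrices with independent uniform angles, $\liminf_N\mathbb P(\gamma>R)>0$ for every $R$, while $\gamma$ is tight (Theorem 3). So the two growth factors agree up to a tight random factor, but no fixed factor suffices with probability tending to one.

### 1.2. Outline.

Section 2 describes the intermediate matrices. Section 3 gives the counterexample of order $128$ and shows that there is no smaller one. Section 4 treats the worst case, and Section 5 treats random angles. Section 6 lists open problems.

## 2. Intermediate GEPP factors

### 2.1. Butterfly matrices

Let $R_\theta=\begin{bmatrix}\cos\theta&\sin\theta\\-\sin\theta&\cos\theta\end{bmatrix}$ and $H=R_{\pi/4}$. The only butterfly matrix of order $1$ is $1$. A *diagonal butterfly matrix* of order $2m$ is
$$
B=\begin{bmatrix}C&S\\-S&C\end{bmatrix}(A_1\oplus A_2),\qquad C=\operatorname{diag}(\cos\theta_r),\quad S=\operatorname{diag}(\sin\theta_r), \tag{2}
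$$
where $A_1,A_2$ are diagonal butterfly matrices of order $m$. It is *scalar* if $C$ and $S$ are multiples of the identity at every stage. As in [2], we write $\mathrm B^{(D)}(N)$ and $\mathrm B(N)$ for these classes, and $\mathrm B(N,\Sigma_S)$ for the scalar model with independent uniform angles.

We index rows, columns and elimination steps by binary words of length $n$, in lexicographic order. The recursion is a binary tree whose nodes are words $v$ of length $|v|\le n$. Node $v$ carries a butterfly matrix $B^v$ of order $2^{n-|v|}$: the root carries $B$, and $B^{v0},B^{v1}$ are the matrices $A_1,A_2$ of $B^v$. Let $I_v$ be the set of indices beginning with $v$.

### 2.2. Exact factorization

We extend the recursion of [2, Proposition 4] by allowing row weights. Let $M=WB$, with $W$ diagonal and nonsingular. For each $r$, apply GEPP to the $2\times2$ matrix $\operatorname{diag}(W_{rr},W_{r+m,r+m})R_{\theta_r}$, with no swap in case of a tie. After the possible swap, this adds $\tau_r$ times the first row to the second, where $|\tau_r|\le1$.

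Let $P_0$ perform these $m$ swaps, and put $T=\operatorname{diag}(\tau_r)$. Then
$$
JM=\begin{bmatrix}W_1A_1&W_3A_2\\0&W_2A_2\end{bmatrix},\qquad J=\begin{bmatrix}I&0\\T&I\end{bmatrix}P_0, \tag{3}
$$
with $W_1,W_2,W_3$ diagonal and $W_1,W_2$ nonsingular. Define $\Phi(M)$ and its inverse $\Lambda(M)$ to be $1$ at order $1$. Writing $\Phi_i=\Phi(W_iA_i)$ and $\Lambda_i=\Phi_i^{-1}$, set
$$
\Phi(M)=(\Phi_1\oplus\Phi_2)J=\begin{bmatrix}\Phi_1&0\\\Phi_2T&\Phi_2\end{bmatrix}P_0,\qquad
\Lambda(M)=P_0^\top\begin{bmatrix}\Lambda_1&0\\-T\Lambda_1&\Lambda_2\end{bmatrix}. \tag{4}
$$
Finally, let
$$
U(B)=\Phi(B)B,\qquad E_k(B)=\Lambda(B)\,\mathbf 1_{\ge k}\,\Phi(B),
$$
where $\mathbf 1_{\ge k}$ is the coordinate projection onto the indices at least $k$.

**Proposition 1.** *Let $B\in\mathrm B^{(D)}(N)$.*

1. *$\|\Phi(B)\|\le1$, the matrix $U(B)$ is upper triangular, and $\Lambda(B)=P^\top L$ for a permutation matrix $P$ and a unit lower triangular $L$ with $\|L\|\le1$.*
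2. *$B$ is tie-free exactly when every multiplier in the recursion has $|\tau|<1$. In that case $PB=LU(B)$ is its GEPP factorization. The active submatrix before step $k$, with its rows in their original positions and zeros elsewhere, is $E_k(B)B$.*
3. *There are tie-free butterfly matrices $B_\varepsilon\to B$ with $\Phi(B_\varepsilon)\to\Phi(B)$. They are scalar if $B$ is scalar.*

*Proof.* Part 1 follows from (3) and (4) by induction. The same induction shows that the largest off-diagonal magnitude in $L$ is the largest $|\tau|$.

If we eliminate in the row order $P$, step $k$ subtracts the product of column $k$ of $\Lambda$ and row $k$ of $U$. This gives the formula for the active submatrix. Its leading column is $U_{kk}\Lambda e_k$. Hence every pivot is maximal, and all pivots are unique maximizers exactly when every $|\tau|<1$.

For part 3, fix the swap decision for a pair of rows. Its multiplier is a ratio of the two weights times $\tan\theta_r$ or $\cot\theta_r$, so $\theta_r$ is locally a continuous function of the multiplier and the weights. Working down the tree, keep all swaps and choose angles that replace each $\tau$ by $(1-\varepsilon)\tau$. This preserves the scalar form. ∎

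The last argument also shows that any choice of multipliers in $[-1,1]$, with no swaps, is realized by a diagonal butterfly matrix.

For every butterfly matrix we now put
$$
u(B)=\|U(B)\|,\qquad g(B)=\max_k\|E_k(B)B\|,\qquad\gamma(B)=g(B)/u(B).
$$
Every row of $U$ occurs in an active submatrix, so this agrees with (1) when $B$ is tie-free. By part 3, we may allow ties when constructing lower bounds. We have $u(B)\ge1$ because $|\det U|=1$. For butterfly matrices $A,G$ of the same order $m$, part 1 gives
$$
\|\Phi(A)Ge_j\|\le\|Ge_j\|_1\le\sqrt m. \tag{5}
$$

### 2.3. Grafting

Let $A$ be a butterfly matrix. For each column $j$ of $A$, let $G_j$ be a butterfly matrix, all of the same order. Then
$$
A[G_j]:=(A\otimes I)\bigoplus_jG_j
$$
is a butterfly matrix, and it is scalar if $A$ and all $G_j$ are. We say that $G_j$ is *grafted* at $j$.

**Lemma 1.** *Let $B=A[G_j]$. Then $\Phi(B)=\big(\bigoplus_k\Phi(G_k)\big)(\Phi(A)\otimes I)$, and the $(k,j)$ block of $U(B)$ is*
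$$
U(A)_{kj}\,\Phi(G_k)G_j .
$$
*For every step $\kappa$ of $G_k$, the matrix $U(A)_{kj}E_\kappa(G_k)G_j$ is a submatrix of $E_{k\kappa}(B)B$. In particular, $g(B)\ge|U(A)_{kj}|\,\|G_j\|$.*

*Proof.* The first levels of the recursion for $B$ are those for $A$, tensored with $I$. They leave the subproblems $U(A)_{kk}G_k$, and a scalar factor does not affect $\Phi$. This gives $\Phi(B)$ and $U(B)$.

Column $k'\kappa'$ of $\Lambda(B)$ is $\Lambda(A)e_{k'}\otimes\Lambda(G_{k'})e_{\kappa'}$. In the $k$th pivot row of $A$, the matrix $\Lambda(A)$ has a $1$ in column $k$ and zeros in all later columns. Restricting $E_{k\kappa}(B)B$ to the corresponding block of rows gives the stated submatrix. At the first step $\kappa$, we have $E_\kappa=I$. ∎

In particular, $\Phi$ and $u$ are multiplicative under Kronecker products. Also $\gamma(I_2\otimes B)=\gamma(B)$, so examples can be padded to any larger order.

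For a rotation $R_\theta$, let $c\ge s$ be the numbers $|\cos\theta|,|\sin\theta|$ in decreasing order. The entries of $U(R_\theta)$ on and above the diagonal have magnitudes $c,s,1/c$, and the multiplier has $|\tau|=s/c$. So $B=(R_\theta\otimes I)(A_1\oplus A_2)$ satisfies
$$
u(B)=\max\{c\,u(A_1),\ s\|\Phi(A_1)A_2\|,\ u(A_2)/c\}. \tag{6}
$$
Listing the half that contains the first pivot row first, we obtain from (4) the recursion
$$
E_{0k}(B)=\begin{bmatrix}E_k(A_1)&0\\\tau(I-E_k(A_1))&I\end{bmatrix},\qquad
E_{1k}(B)=\begin{bmatrix}0&0\\\tau E_k(A_2)&E_k(A_2)\end{bmatrix}. \tag{7}
$$

For scalar $B$, let $c_v\in[2^{-1/2},1]$ be the value of $c$ at node $v$. Starting from $1$ at the root, define
$$
D_{v0}=c_vD_v,\quad D_{v1}=D_v/c_v,\qquad \nu_{v0}=\nu_v,\quad\nu_{v1}=\nu_v/c_v. \tag{8}
$$
Then $|U_{kk}|=D_k$, and $D_v\le D_{v1\cdots1}\le u(B)$ for every node $v$.

Our examples use the matrices $K_0(\theta)=1$ and $K_h(\theta)=(R_\theta\otimes I)(K_{h-1}(\theta)\oplus I)$. If $\xi,\xi'$ are the columns of $R_\theta$, then column $0^h$ of $K_h(\theta)$ is $\xi^{\otimes h}$ and column $0^\ell1j'$ is $\xi^{\otimes\ell}\otimes\xi'\otimes e_{j'}$. Write $\ell(j)$ for the number of leading zeros of $j$. Lemma 1 and induction give
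$$
|U(K_h(\theta))_{kj}|\le c^{\ell(j)-1}. \tag{9}
$$

## 3. The smallest counterexample

**Theorem 1.** *If $N\le64$, every tie-free $B\in\mathrm B(N)$ has $\gamma(B)=1$. If $N\ge128$, then $\gamma(B)>1$ on a nonempty open set of tie-free angles. Hence [2, Conjecture 2] holds exactly when $N\le64$.*

### 3.1. An example of order 128

The example has two parts. A pair $X,X'$ places the largest entry of $U$ in an off-diagonal block. A pair $Y,Z$ then reduces that entry before its row becomes final.

Let $\tan\theta=-3/4$ and $\tan\beta=1/4$, with both angles in $(-\pi/4,\pi/4)$, and put $c=\cos\beta=4/\sqrt{17}$. Define
$$
X=(H\otimes I_8)(H^{\otimes3}\oplus I_8),\qquad X'=I_2\otimes K_3(\theta),
$$
$$
Y=R_{-\beta}\otimes I_2,\qquad Z=(R_\beta\otimes I_2)(R_\beta\oplus I_2),
$$
$$
B=(H\otimes I_{64})\big((X\otimes Y)\oplus(X'\otimes Z)\big)\in\mathrm B(128).
$$

**Proposition 2.** *This matrix satisfies $\gamma(B)\ge\sqrt{17}/4$.*

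*Proof.* By (6), $u(X)=2$, $u(X')=5/4$ and $u(Y)=u(Z)=1/c$.

Row $0111$ of $\Phi(X)$ is $(1,0)\otimes(1,1)^{\otimes3}$, and the first column of $X'$ is $(1,0)\otimes(4/5,3/5)^{\otimes3}$. Their inner product is $w=(7/5)^3$. No column of $X'$ has larger $\ell^1$ norm, so $\|\Phi(X)X'\|=w$. Next,
$$
\Phi(R_{-\beta})R_\beta=c\begin{bmatrix}1&1/4\\-1/2&15/16\end{bmatrix}.
$$
Hence $\|\Phi(Y)Z\|=\max\{c^2,15c/16\}=c^2$, whereas $\|Z\|=c$. By (6),
$$
\sqrt2\,u(B)=\max\Big\{\frac2c,\ wc^2,\ \frac5{2c}\Big\}=\max\{2.061\ldots,\ 2.582\ldots,\ 2.576\ldots\}=wc^2.
$$

The matrix $B$ is obtained by grafting copies of $Y$ and $Z$ onto $(H\otimes I)(X\oplus X')$. The factor $U$ of the latter has the entry $w/\sqrt2$ in a column carrying $Z$. Lemma 1 gives $\sqrt2\,g(B)\ge wc$. ∎

Concretely, GEPP with the usual tie rule makes no row swap on $B$. After $28$ steps there is an entry $1.882\ldots$, while $\|U\|=1.826\ldots$. Proposition 1(3), continuity and padding now prove the second assertion of Theorem 1.

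### 3.2. Orders up to 64

Let $A_1,A_2\in\mathrm B(2^r)$, and put $\mu=\|\Phi(A_1)A_2\|$. Fix a column $z=z_1\otimes\cdots\otimes z_r$ of $A_2$, where each $z_l$ is a unit vector in $\mathbb R^2$. Fix also a nonzero row, with index $i$, of some $E_k(A_1)$. We take $k$ to be the last step at which row $i$ has this value. By (7), the row is $e_i+f$ with $f(i)=0$. Set
$$
x=z(i),\qquad y=f\cdot z,\qquad\sigma=|x|+|y|,\qquad V=(\Phi(A_1)z)_k .
$$
Thus $|V|\le\mu$.

These numbers can be computed by reading $k$ from right to left, starting from $(x,y,V)=(1,0,1)$. At level $l$, take the rotation of $A_1$ on the path to $k$. Let $\tau$ be its multiplier, and write $z_l=(p,q)$ with its pivot coordinate first. Call row $i$ *upper* at this level if its $l$th digit is the pivot coordinate, and *lower* otherwise. Formula (7) gives the following updates.

| Digit of $k$ | New $x$ | New $y$ | New $V$ |
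|---|---|---|---|
| $1$ | $qx$ | $\tau px+(q+\tau p)y$ | $(q+\tau p)V$ |
| $0$, upper | $px$ | $py$ | $pV$ |
| $0$, lower | $qx$ | $-\tau py$ | $pV$ |

Note that a digit $1$ multiplies $x+y$ by $q+\tau p$.

Formula (7) allows one further case, a lower row at a digit $0$ whose inner row vanishes. Such a row is unchanged when that digit and those to its right are replaced by $10\cdots0$. Our choice of $k$ therefore excludes it.

Let $\nu$ be the product of $\sqrt{1+\tau^2}\le\sqrt2$ over the digits $1$ read so far. By (7), $\|e_i+f\|_2\le\nu$ at every stage. Cauchy–Schwarz gives
$$
y^2\le(\nu^2-1)(1-x^2),\qquad \alpha|x|+\alpha'|y|\le\sqrt{\alpha^2+\alpha'^2(\nu^2-1)}. \tag{10}
$$
In particular, $\sigma\le\nu$.

**Lemma 2.** *If $r\le5$, then $\sigma\le\max\{2,u(A_1),\mu\}$.*

*Proof.* If $k$ has at most two ones, then $\sigma\le\nu\le2$. If all its ones precede all its zeros, then $\nu\le u(A_1)$ by (8). Two cases remain.

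*Case 1: $k$ has three ones and at most one trailing zero.* If there is a trailing zero, we may assume $|V|=|x|$ after reading it. Indeed, the column of $A_2$ whose index differs in the last digit has the same first $r-1$ factors as $z$, and its last factor is $\pm(q,-p)$. We may use that column to define $V$, and $|V|\le\mu$ still holds at the end.

After the first one is read, $|x+y|=|V|$. Until the second one is read, $x^2+y^2\le1$ by (10). An upper zero scales $x+y$ and $V$ equally, and a lower zero gives $|x+y|\le1$. So $|x+y|\le\max\{|V|,1\}$ just before the second one.

The second one multiplies both $x+y$ and $V$ by $q+\tau p$. It replaces $x-y$ by $q(x-y)-\tau p(x+y)$, which has magnitude at most $\sqrt{2(x^2+y^2)}\le\sqrt2$. Since $\sigma=\max|x\pm y|$, we now have
$$
\sigma\le\max\{|V|,\,2^{(h-1)/2}\}, \tag{11}
$$
where $h=2$ is the number of ones read. We check that (11) persists.

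- An upper zero, or a lower zero with $|q|\le|p|$, multiplies $\sigma$ by at most $|p|$ and multiplies $|V|$ by $|p|$.
- A lower zero with $|q|>|p|$ gives $\sigma^2\le q^2+p^2(2^h-1)\le2^{h-1}$, by (10).
- After the third one, the new $\sigma$ is at most $(|q|+|\tau p|)|x|+|q+\tau p||y|$. If $q\tau p\ge0$, this equals $|q+\tau p|$ times the old $\sigma$. If $q\tau p<0$, then by (10) its square is at most $(q-\tau p)^2+3(q+\tau p)^2\le4$.

Thus $\sigma\le\max\{\mu,2\}$ at the end.

*Case 2: $k$ has exactly one zero.* First consider a word consisting only of ones, so that $V=x+y$. Its data satisfy at least one of the following:

- (a) $|y|\le|x|$;
- (b) $|y|>|x|$ and $\sigma=|V|$;
- (c) $y^2\le(1-x^2)\nu^2/2$ and $\sigma\le\max\{2,\nu/\sqrt2\}$.

To see this, suppose (a) and (b) fail. Then $xV<0$, so some level has $q(q+\tau p)<0$. For this level put $\tilde\nu=\nu/\sqrt{1+\tau^2}\ge1$. We have $|x|\le|q|$ and $|V|\le(|\tau p|-|q|)\tilde\nu$. Therefore
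$$
|y|=|x|+|V|\le|\tau p|\tilde\nu,\qquad\sigma=2|x|+|V|\le|\tau p|\max\{2,\tilde\nu\}.
$$
Since $|\tau|\tilde\nu\le\nu/\sqrt2$ and $p^2\le1-x^2$, this gives (c).

Now let $p,q,\tau$ belong to the zero of $k$. Use subscripts $1$ and $2$ for the data of the runs of ones before and after it. By (8),
$$
u(A_1)\ge\max\{\nu_1\nu_2/\sqrt2,\ \nu_1\sqrt{1+\tau^2}\}. \tag{12}
$$
If the zero is upper, then $(x,y,V)$ is $p$ times the data of the word with the zero deleted. Each of (a), (b), (c) then gives the claim.

If the zero is lower, the table gives
$$
\sigma\le\sigma_1|q||x_2|+|V_1\tau p||y_2|,\qquad |V_1|\le\sigma_1\le\nu_1 .
$$
Apply the three alternatives to the second run.

- Under (a), $\sigma\le\nu_1(|q|+|\tau p|)\le\nu_1\sqrt{1+\tau^2}$.
- Under (b), if $\sigma_1|q|\le|V_1p|$ then $\sigma\le|V_1pV_2|=|V|$. Otherwise, since $|x_2|<|y_2|$, we get $\sigma\le\frac12(\sigma_1|q|+|V_1p|)\sigma_2\le\nu_1\nu_2/\sqrt2$.
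- Under (c), $\sigma\le\nu_1\sqrt{x_2^2+y_2^2}\le\nu_1\max\{1,\nu_2/\sqrt2\}$.

Together with (12), these bounds prove the lemma. ∎

*Proof of Theorem 1.* It remains to treat $N\le64$, which we do by induction from $N=1$. Write $B=(R_\theta\otimes I)(A_1\oplus A_2)$ and $t=s/c$. By (6),
$$
u(B)\ge c\max\{u(A_1),\ t\mu,\ 1+t^2\}. \tag{13}
$$
By (7), the active entries in the left half of the columns are at most $c\,g(A_1)$. Those at steps $1k$ are at most $g(A_2)/c$. Both bounds are at most $u(B)$ by induction.

Consider the right half at a step $0k$. A zero row of $E_k(A_1)$ contributes entries at most $1/c\le u(B)$. A nonzero row contributes entries of magnitudes $ct|x+y|$ and $c|x-t^2y|$. Replace $x,y$ by their absolute values. It suffices to bound both $t\sigma$ and $x+t^2y$ by the maximum in (13).

This is immediate if $\sigma\le u(A_1)$. If $\sigma\le2$, both numbers are at most $1+t^2$, since $x+t^2y\le1-t^2+t^2\sigma$. By Lemma 2 we may therefore assume $2<\sigma\le\mu$, and the only remaining situation is
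$$
x+t^2y>\max\{t\sigma,\,1+t^2\}.
$$
This forces $x>ty$ and $y>1$, and hence
$$
1-x<t^2(y-1)<x^2(y-1)/y^2. \tag{14}
$$
Since $\sigma>2$, the word $k$ has at least three ones. So it has exactly three ones or at most one zero.

Suppose $k$ has exactly three ones. Each one multiplies $\sigma x$ by at most $|q|(|q|+|p|)\le(1+\sqrt2)/2$, and zeros do not increase it. Thus $\sigma x<1.76$. It follows that $x<0.88$ and $y^2>1.12^2>1.25$. Also $(y-1)/y^2\le1/4$, so (14) gives $x>2\sqrt2-2>0.828$. Using (14) again,
$$
1.25(1-x)<x^2(y-1)<1.76x-x^3-x^2 .
$$
This is impossible, because $x^3+x^2-3.01x+1.25$ is positive at $0.828$ and increasing beyond it.

Suppose instead that $k$ has at most one zero. From $y>2-x$, (8) and (10), we get $x<1$ and
$$
x+t^2y<x+\frac{x^2}y<\frac{2x}{2-x},\qquad
u(A_1)^2\ge\frac{\nu^2}2\ge\frac12\Big(1+\frac{y^2}{1-x^2}\Big)>\frac{5-4x}{2(1-x^2)}.
$$
With $\varepsilon=1-x$,
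$$
(5-4x)(2-x)^2-8x^2(1-x^2)\ge(1+4\varepsilon)(1+\varepsilon)^2-16\varepsilon(1-\varepsilon)^2=(1-5\varepsilon)^2+16\varepsilon^2-12\varepsilon^3\ge0 .
$$
Hence $x+t^2y\le u(A_1)$, which completes the induction. ∎

## 4. Worst-case growth

Let $\gamma_S(N)$ and $\gamma_D(N)$ be the suprema of $\gamma$ over the tie-free matrices in $\mathrm B(N)$ and $\mathrm B^{(D)}(N)$.

**Theorem 2.** *There are absolute constants $c_1,c_2>0$ such that, for all $N=2^n$,*
$$
c_1N^{1/9}\le\gamma_S(N)\le10N^{1/6},\qquad
N^{1/4}\,2^{-c_2\sqrt n}\le\gamma_D(N)\le7N^{1/4}.
$$

### 4.1. Upper bounds

Let $J_v$ and $\Phi_v$ be the matrices (3) and (4) for the weighted subproblem at node $v$. Define
$$
M_\emptyset=B,\qquad\begin{bmatrix}M_{v0}\\M_{v1}\end{bmatrix}=J_vM_v .
$$
Then the rows $I_v$ of $U$ form the matrix $\Phi_vM_v$.

By (4), each row of $\Lambda[\,:,I_v]$ is a row of $\Phi_v^{-1}$ times a number in $[-1,1]$. Hence $\|\Lambda[\,:,I_v]\,U[I_v,:\,]\|\le\|M_v\|$. Every final segment of the indices is a disjoint union of sets $I_v$ with distinct lengths $|v|$. Therefore
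$$
g(B)\le\sum_{a=0}^n\max_{|v|=a}\|M_v\|. \tag{15}
$$

We bound $\|M_v\|$ in two ways, for $|v|=a$. First, each row of $M_{v0}$ or $M_{v1}$ combines at most two rows of $M_v$, with coefficients in $[-1,1]$, and different rows use disjoint pairs. By induction, the rows of $M_v$ are orthogonal and have Euclidean norm at most $2^{a/2}$. So $\|M_v\|\le2^{a/2}\le2^{a/2}u(B)$.

Second, for $|w|=a$ we have $M_v[\,:,I_w]=\Delta_{vw}B^w$ with $\Delta_{vw}$ diagonal. This follows by induction, since $J_v$ and the left factor in (2) each consist of four diagonal blocks. Thus
$$
U[I_v,I_w]=\Phi_v\Delta_{vw}B^w .
$$
Every column of $\Phi_v$ contains an entry $1$, and $B^w$ is orthogonal. So some row of this block has Euclidean norm at least $\|\Delta_{vw}\|$. That row has $2^{n-a}$ entries, which gives
$$
\|M_v\|\le\max_w\|\Delta_{vw}\|\le2^{(n-a)/2}u(B).
$$
By (15), $\gamma(B)\le\sum_a\min\{2^{a/2},2^{(n-a)/2}\}\le7N^{1/4}$.

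If $B$ is scalar, the rows of $M_v$ have norm exactly $\nu_v$. By (8), $\nu_v^2\le2^{a/2}D_v\le2^{a/2}u(B)^2$. Hence $\gamma(B)\le\sum_a\min\{2^{a/4},2^{(n-a)/2}\}\le10N^{1/6}$. ∎

### 4.2. Lower bounds

Both lower bounds use one construction. As in Section 3.1, a matrix $X$ amplifies a block $Z$, and elimination by $Y$ then cancels the large entries of $Z$. The neighboring blocks are amplified too. We spread each of them over just enough columns to keep its entries small.

**Lemma 3.** *Let $X$ be a butterfly matrix of order $2^h$, and let $Y,Z$ be butterfly matrices of order $2^b$, with $b\ge h$. For $0\le\ell<h$, let $H_\ell=I\otimes H^{\otimes\ell}$ have order $2^b$. Suppose some row of $\Phi(X)$ has sum $\zeta>0$. Suppose also that $\eta\ge1$ and an integer $f\ge0$ satisfy*
$$
u(X)u(Y)\le2^{f/2}\eta,\qquad u(Z)\le2^{h/2}\eta,
$$
$$
\|\Phi(Y)Z\|\le2^{-h/2}\eta,\qquad\|\Phi(Y)H_\ell\|\le2^{-\ell/2}\eta\quad(0\le\ell<h).
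$$
*Then there is a butterfly matrix $B$ of order $2^{f+1+h+b}$, scalar if $X,Y,Z$ are, with*
$$
\gamma(B)\ge\frac{2^{-h/2}\zeta\,\|Z\|}{3\eta}.
$$

*Proof.* Let $K=K_h(-\pi/4)$, whose first column has all entries equal to $2^{-h/2}$. Put $A_1=X\otimes Y$ and $A_2=K[G_j]$, where $G_{0^h}=Z$ and $G_j=H_{\ell(j)}$ otherwise.

The $(k,j)$ block of $U(A_2)$ is $U(K)_{kj}\Phi(G_k)G_j$. For $j\ne0^h$, (9) and (5) bound it by $2^{(1-\ell(j))/2}\,2^{\ell(j)/2}=\sqrt2$. For $j=0^h$ only the diagonal block is nonzero, and its size is $2^{-h/2}u(Z)\le\eta$. So $u(A_2)\le\sqrt2\,\eta$.

The $(k,j)$ block of $\Phi(A_1)A_2$ is $(\Phi(X)K)_{kj}\,\Phi(Y)G_j$. Column $j$ of $K$ has $\ell^1$ norm at most $2^{(\ell(j)+1)/2}$. By (5) and the hypotheses, $\|\Phi(A_1)A_2\|\le\sqrt2\,\eta$.

Form $B$ from $F=K_{f+1}(\pi/4)$ by grafting $A_1$ at $0^{f+1}$, $A_2$ at $10^f$, and identity matrices elsewhere. By (9), $u(F)\le\sqrt2$ and the first pivot of $F$ is at most $2^{-f/2}$. So the first diagonal block of $U(B)$ is at most $\eta$. Each other nonzero block is a number of magnitude at most $\sqrt2$ times one of
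$$
U(A_2),\quad\Phi(A_1)A_2,\quad\Phi(A_1),\quad\Phi(A_2),\quad A_2,\quad I .
$$
Hence $u(B)\le2\eta$.

Finally, let $A$ be formed from $F$ in the same way, with $X,K$ in place of $A_1,A_2$. Then $B$ is obtained by grafting onto $A$. Since $U(F)_{0^{f+1},10^f}=2^{-1/2}$, the matrix $U(A)$ has the entry $2^{-1/2}2^{-h/2}\zeta$ in the column carrying $Z$. Lemma 1 gives $g(B)\ge2^{-1/2}2^{-h/2}\zeta\|Z\|$. ∎

*Proof of the scalar lower bound.* For $q\ge1$, put $h=7q$ and $r=3q$, so that $2^h\ge5^r$. Take
$$
X=H^{\otimes h},\qquad Y=H^{\otimes r}\otimes I_{2^h},\qquad b=f=h+r.
$$
Then $\zeta=2^h$, $u(X)u(Y)=2^{f/2}$ and $\|\Phi(Y)H_\ell\|=2^{-\ell/2}$.

Let $\psi=\arctan2$. Form $Z$ from $K_r(\psi)$ by grafting $I_{2^h}$ at $0^r$ and $H^{\otimes h}$ elsewhere. Then $\|Z\|\ge(2/\sqrt5)^r$, and $u(Z)\le\sqrt2\cdot2^{h/2}$ by (5) and (9). Since
$$
\Phi(H)R_\psi=\frac1{\sqrt5}\begin{bmatrix}1&2\\-1&3\end{bmatrix},
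$$
the description of the columns of $K_r(\psi)$ gives
$$
\|\Phi(Y)Z\|\le\max\{5^{-r/2},\ (3/\sqrt5)\,2^{-h/2}\}.
$$
So Lemma 3 applies with $\eta=\sqrt2\cdot2^{h/2}5^{-r/2}$. It yields $\gamma(B)\ge2^{3q}/5$ at order $2^{27q+1}$. Padding and Proposition 1(3) give $\gamma_S(N)\ge c_1N^{1/9}$. ∎

*Proof of the diagonal lower bound.* Let $q\ge2$, $h=b=q^2$ and $f=0$.

*The matrix $X$.* Define $\Gamma\in\mathrm B^{(D)}(2^q)$ as follows. On the first $q-1$ levels, use the angle $\pi/4$ for pairs of rows with last digit $0$, and the angle $0$ for the other pairs. On the last level, use an angle with cosine $2^{-(q-1)/2}$ at node $1^{q-1}$, and the angle $0$ elsewhere.

The row weights at node $1^{q-1}$ are $2^{(q-1)/2}$ and $1$. Hence the pivot at step $k_*=1^{q-1}0$ equals $1$, and row $k_*$ of $\Phi(\Gamma)$ is $(1,1)^{\otimes(q-1)}\otimes(1,0)$.

Put $X_0=1$, and form $X_i$ from $\Gamma$ by grafting $X_{i-1}$ at $k_*$ and identity matrices elsewhere. Because the pivot at $k_*$ is $1$, Lemma 1 gives $u(X_i)\le\max\{u(\Gamma),u(X_{i-1})\}$. So $X=X_q$ has order $2^h$, and $u(X)\le2^{q/2}$ by (5). Row $k_*\cdots k_*$ of $\Phi(X)$ has sum $\zeta=2^{h-q}$.

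*The matrix $Y$.* At every node, prescribe the multiplier $-1$ for the last pair of rows and $0$ for all other pairs, with no swaps. Let $t(k)$ be the number of trailing ones of $k$. Let $k^{(i)}$ be $k$ with its $i$th digit from the right set to zero. Induction in (4) shows that row $k$ of $\Phi(Y)$ is
$$
\varphi_k=e_k-\sum_{i=1}^{t(k)}e_{k^{(i)}} .
$$
In particular, $u(Y)\le h+1$ and $\|\Phi(Y)H_\ell\|\le(h+1)2^{-\ell/2}$.

Define $z_h(k)=2^{t(k)}$ for $k\in\{0,1\}^h$; this is the doubling pattern of Wilkinson's worst-case example. Since $t(k^{(i)})=i-1$,
$$
\varphi_k\cdot z_h=1\quad\text{for all }k,\qquad 4^h\le\|z_h\|_2^2=4^h+2^{h-1}(2^h-1)\le\tfrac32\,4^h. \tag{16}
$$

*The matrix $Z$.* For a positive unit vector $z$, define a butterfly matrix $Z(z)$ with first column $z$ recursively. Put $z'(r)=\sqrt{z(0r)^2+z(1r)^2}$, and in (2) take
$$
\cos\theta_r=\frac{z(0r)}{z'(r)},\qquad\sin\theta_r=-\frac{z(1r)}{z'(r)},\qquad A_1=Z(z'),\qquad A_2=H\otimes\cdots\otimes H .
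$$
Let $Z=Z(z_h/\|z_h\|_2)$. Then $\|Z\|\ge4/5$ by (16), and $u(Z)\le2^{h/2}$ by (5). We claim that
$$
\|\Phi(Y)Z\|\le(h+1)\,2^{-(h-1)/2}. \tag{17}
$$
For the first column, this follows from (16).

Consider a column with index $0^\ell1j'$. Write its row indices as $vw$ with $|v|=\ell$. By the recursion, its entries are
$$
\frac{z_h(vw)}{\|z_h(\cdot\,w)\|_2}\,\omega(w),\qquad\text{where }|\omega(w)|\le2^{-(h-\ell-1)/2}.
$$
If $w\ne1^{h-\ell}$, then $z_h(vw)$ does not depend on $v$, so the entry has magnitude at most $2^{-(h-1)/2}$. If $w=1^{h-\ell}$, the entry is $\omega(w)z_\ell(v)/\|z_\ell\|_2$.

The row $\varphi_k$ meets entries of the second kind only when $k=v1^{h-\ell}$. In that case, (16) at order $2^\ell$ shows that their total contribution is $\omega(1^{h-\ell})/\|z_\ell\|_2$. This again has magnitude at most $2^{-(h-1)/2}$. Since $\varphi_k$ has at most $h+1$ terms, (17) follows.

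Lemma 3 now applies with $\eta=2^{q/2}(h+1)$. At order $2^{2q^2+1}$ it gives
$$
\gamma(B)\ge\frac{2^{q^2/2-3q/2}}{4(q^2+1)} .
$$
For general $n\ge9$, take the largest $q$ with $2q^2+1\le n$, pad, and apply Proposition 1(3). Smaller $n$ are covered by the choice of $c_2$. This completes the proof of Theorem 2. ∎

## 5. Growth of random butterfly matrices

**Theorem 3.** *Let $B\sim\mathrm B(N,\Sigma_S)$.*

1. *We have $\inf_{N\ge128}\mathbb P(\gamma(B)>1)>0$. For every $R$, we have $\liminf_{N\to\infty}\mathbb P(\gamma(B)>R)>0$.*
2. *We have $\sup_N\mathbb P(\gamma(B)>R)\to0$ as $R\to\infty$.*

The idea is that only a tight number of entries of $U$ are comparable to the largest. A bounded number of copies of a fixed counterexample can therefore determine both $g(B)$ and $u(B)$.

By (8), the logarithms of the pivot magnitudes form a branching random walk. We use the following special case of results of Aïdékon and Madaule.

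**Theorem 4** ([1, Theorem 1.1]; [4, Proposition 2.1]). *Let $\mathcal V$ be a branching random walk on the binary tree whose displacements are bounded and have continuous laws. Suppose that*
$$
\mathbb E\sum_{|v|=1}e^{-\mathcal V(v)}=1,\qquad\mathbb E\sum_{|v|=1}\mathcal V(v)e^{-\mathcal V(v)}=0 .
$$
*Then $\min_{|v|=n}\mathcal V(v)-\frac32\log n$ converges in law. For each $\beta>1$ there is a constant $C$ such that, for $n\ge2$ and $x\ge1$,*
$$
\mathbb P\Big(n^{3\beta/2}\sum_{|v|=n}e^{-\beta\mathcal V(v)}\ge e^{\beta x}\Big)\le C(1+x)e^{-x}.
$$

Place independent uniform angles on the infinite binary tree, and let $B_n$ be the butterfly matrix given by the first $n$ levels. Write
$$
U_n=U(B_n),\qquad u_n=\|U_n\|,\qquad\mathcal S_n=\sum_{k,j}|(U_n)_{kj}|^{10}.
$$
Below, $C$ denotes absolute constants.

**Lemma 4.** *There are deterministic numbers $b_n>0$ such that $b_n/u_n$ is tight and*
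$$
\mathbb E\,\mathcal S_n^{1/2}\le Cb_n^5,\qquad b_a\le Ce^{-0.13(n-a)}b_n\quad(0\le a\le n).
$$

*Proof.* We begin with the diagonal of $U_n$. Each $c_v$ has the law of $c=\cos\theta$ with $\theta$ uniform on $[0,\pi/4]$. The function $m(\lambda)=\mathbb E(c^\lambda+c^{-\lambda})$ is increasing for $\lambda>0$. Elementary integration gives the following values, to four decimals.

| $\lambda$ | $\mathbb E\,c^{\lambda}$ | $\mathbb E\,c^{-\lambda}$ | $\lambda^{-1}\log m(\lambda)$ |
|---|---|---|---|
| $6$ | $0.6043$ | $2.3767$ | $0.1820$ |
| $8$ | $0.5387$ | $3.4923$ | $0.1743$ |
| $10$ | $0.4888$ | $5.3678$ | $0.1768$ |

So the minimum $\chi$ of $\lambda^{-1}\log m(\lambda)$ on $[6,10]$ is attained at an interior point $\lambda_*$. Since $m$ is increasing,
$$
\chi\ge\min\{\tfrac18\log m(6),\ \tfrac1{10}\log m(8)\}>0.136 .
$$
At $\lambda_*$ we have $m=e^{\lambda_*\chi}$ and $m'=\chi m$. These are the two hypotheses of Theorem 4 for $\mathcal V(v)=\lambda_*(\chi|v|-\log D_v)$.

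Put $b_n=e^{\chi n}(n+1)^{-3/(2\lambda_*)}$. The bound on $b_a$ follows from $(n+1)/(a+1)\le n-a+1$. Since $u_n\ge\max_{|v|=n}D_v$, the first part of Theorem 4 shows that $b_n/u_n$ is tight.

Apply the second part with $\beta=10/\lambda_*\in(1,5/3)$. Since $1/\beta>1/2$, integrating the tail gives
$$
\mathbb E\,\mathcal Z_n^{1/2}\le Cb_n^5,\qquad\text{where }\mathcal Z_n=\sum_{|v|=n}D_v^{10}.
$$

We turn to the off-diagonal entries. By Lemma 1, passing from $U_a$ to $U_{a+1}$ replaces the entry $(U_a)_{kj}$ by the block $(U_a)_{kj}\Phi(R_{\theta_k})R_{\theta_j}$. If $k=j$, this creates one entry above the diagonal, of magnitude at most $D_k$. If $k\ne j$, the two angles are independent. The rows of $\Phi(R_{\theta_k})$ have lengths $1$ and $1/c_k$, and each column of $R_{\theta_j}$ is uniform on the circle. So the expected sum of tenth powers in the block is $\varkappa\,|(U_a)_{kj}|^{10}$, where
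$$
\varkappa=2\cdot\tfrac{63}{256}\,(1+\mathbb E\,c^{-10})=3.134\ldots<e^{1.2}.
$$

Consider the part of $\mathcal S_n$ coming from pairs whose longest common prefix has length $a<n$. Given the first $a$ levels, its expectation is at most $\varkappa^{n-a-1}\mathcal Z_a$. Subadditivity of the square root and the conditional Jensen inequality give
$$
\mathbb E\,\mathcal S_n^{1/2}\le\sum_{a=0}^n\varkappa^{(n-a)/2}\,\mathbb E\,\mathcal Z_a^{1/2}\le Cb_n^5\sum_{a=0}^ne^{(0.6-0.65)(n-a)}\le Cb_n^5 .\qquad∎
$$

*Proof of Theorem 3.* We first prove part 2. For $|v|=|w|=a$, the matrices of Section 4.1 satisfy $M_v[\,:,I_w]=(U_a)_{vw}B^w$. Hence (15) gives $g(B_n)\le\sum_{a\le n}u_a$. By Lemma 4,
$$
\mathbb E\,u_a\le(\mathbb E\,\mathcal S_a^{1/2})^{1/5}\le Cb_a,
$$
so $\mathbb E\,g(B_n)\le Cb_n$. Since $b_n/u_n$ is tight, so is $\gamma(B_n)$.

For part 1, fix $R\ge1$ and a tie-free $G\in\mathrm B(2^h)$ with $\gamma(G)>R$. Such a matrix exists by Theorem 2. When $R=1$, Theorem 1 allows $h=7$. Choose $\varepsilon>0$ with $g(G)-\varepsilon>R\,(u(G)+\varepsilon)$. By continuity, the angles of $G$ have a neighborhood $\mathcal N$, of probability $p>0$, such that all $G',G''\in\mathcal N$ satisfy
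$$
\|\Phi(G')G''\|\le u(G)+\varepsilon,\qquad\max_\kappa\|E_\kappa(G')G''\|\ge g(G)-\varepsilon. \tag{18}
$$

Let $n\ge h$ and $a=n-h$. Then $B_n=B_a[G_j]$, where the $G_j\sim\mathrm B(2^h,\Sigma_S)$ are independent of each other and of $B_a$. By Lemma 4, there is a constant $C_0$ such that the event $\mathcal S_a\le C_0u_a^{10}$ has probability at least $1/2$ for every $a$.

Call a pair $(k,j)$ *large* if $|(U_a)_{kj}|\ge2^{-h/2}u_a$. Let $\mathcal J$ be the set of indices that occur in large pairs. On the event above, $|\mathcal J|\le2C_02^{5h}$. So, with probability at least $\frac12p^{\,2C_02^{5h}}$, we have $G_j\in\mathcal N$ for every $j\in\mathcal J$. Suppose this happens.

By Lemma 1 and (18), each block of $U_n$ belonging to a large pair is at most $u_a(u(G)+\varepsilon)$. By (5), every other block is at most $u_a\le u_a\,u(G)$. Applying Lemma 1 and (18) at a pair with $|(U_a)_{kj}|=u_a$ also gives $g(B_n)\ge u_a(g(G)-\varepsilon)$. Therefore $\gamma(B_n)>R$, with a probability bounded below independently of $n\ge h$. ∎

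## 6. Discussion and future directions

The failure probability obtained in Theorem 3 is extremely small, since the proof prescribes many angles at once. It is consistent with the experiments in [2]. We do not know the true size of $\mathbb P(\gamma>1)$, or whether $\gamma$ converges in law.

Theorem 2 determines the worst-case exponent for diagonal butterfly matrices, but leaves the scalar exponent between $1/9$ and $1/6$. The two constructions differ in the cancellation step. The vector $z_h$ keeps a constant share of its norm in one entry, while the product vector used in the scalar case loses a constant factor at every level. Finding the scalar exponent, and deciding whether $\gamma_D(N)$ has order exactly $N^{1/4}$, remain open.

## References

[1] E. Aïdékon, Convergence in law of the minimum of a branching random walk, *Ann. Probab.* 41 (2013). arXiv:1101.1810.

[2] K. Gunawan, J. Peca-Medlin and C. Zhong, Random permutations using GEPP, arXiv:2610.10481 (2026).

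[3] H. Huang and K. Tikhomirov, Average-case analysis of the Gaussian elimination with partial pivoting, *Probab. Theory Related Fields* 189 (2024). arXiv:2206.01726.

[4] T. Madaule, Convergence in law for the branching random walk seen from its tip, *J. Theoret. Probab.* 30 (2017). Numbering as in arXiv:1107.2543.

[5] D. S. Parker, Random butterfly transformations with applications in computational linear algebra, technical report, UCLA (1995).

[6] J. Peca-Medlin and T. Trogdon, Growth factors of random butterfly matrices and the stability of avoiding pivoting, *SIAM J. Matrix Anal. Appl.* 44 (2023). arXiv:2203.15921.

[7] L. N. Trefethen and D. Bau, *Numerical Linear Algebra*, SIAM (1997).

[8] J. Urschel, On the growth factor of random matrices, arXiv:2610.06785 (2026).

[9] J. H. Wilkinson, Error analysis of direct methods of matrix inversion, *J. ACM* 8 (1961).
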